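# On asymptotically normal estimation of non-smooth peaks of unknown shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the mode of a density on $\mathbb R^d$ which, near the mode, is a finite sum of homogeneous functions plus a remainder of order $s$. The number of terms, their real degrees and their angular profiles are unknown, and neither symmetry nor differentiability is required. Under non-degeneracy conditions on the peak, we construct a kernel-type estimator that is asymptotically normal and can be studentized. With a bandwidth depending only on $s$, its error has order $n^{-(s+1-\gamma)/(2s+d)}$, where $\gamma$ is the smallest degree. This rate is minimax optimal if $2\gamma+d>2$. If $s$ is unknown but at least a known number exceeding the order of flatness of the peak, the rate is attained up to a factor $\log n$.

*AMS subject classification:* 62G05, 62G07, 62G20

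*Key words and phrases:* mode, kink, cusp, asymmetric peak, asymptotic normality, Euler's identity, minimax rate

## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. with a density $f$ on $\mathbb R^d$ and mode $\theta$. For smooth $f$, the maximizer of a kernel density estimate is asymptotically normal (Parzen, 1962; Eddy, 1980; Romano, 1988). The optimal rate under smoothness $s$ and a non-singular Hessian is $n^{-(s-1)/(2s+d)}$ (Tsybakov, 1990).

Non-smooth peaks have been studied by Ehm (1996) and Herrmann and Ziegler (2004), among others. If one knows only that $f(\theta)-f(\theta+x)\asymp|x|^\gamma$, the optimal rate is $n^{-1/(2\gamma+d)}$ (Arias-Castro, Qiao and Zheng, 2022). For unimodal densities on the line, Paul and Kuchibhotla (2025) give confidence sets of nearly this width. Limit laws are available in parametric cusp models (Prakasa Rao, 1968; see also Döring, 2015). On the lack of nonparametric ones, see Remark 4.1 of Shiotani, Hayashi and Koike (2026).

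For univariate curves with a jump in a derivative of known integer order, zero-crossing estimators attain optimal rates (Goldenshluger, Tsybakov and Zeevi, 2006; Cheng and Raimondo, 2008) and are asymptotically normal (Bengs and Holzmann, 2019). These results are the closest to ours. Their kernels are built for a singularity of known type.

Our starting point is the theorem of Ziegler (2003). It asserts that the classical univariate estimator with bandwidth $h$ is asymptotically normal, with norming $\sqrt{nh^3}$, at a kink that is symmetric up to second order. Asymmetric kinks and bandwidth choice are left open there. The assertion itself also needs correction, since it fails for the Laplace density (Remark (c) in Section 3).

We consider peaks of the form
$$f(\theta+x)=f(\theta)+g_1(x)+\dots+g_k(x)+O(|x|^s),$$
where $g_j$ is homogeneous of degree $\gamma_j$ and $0<\gamma=\gamma_1<\dots<\gamma_k<s$. Under the non-degeneracy and bandwidth conditions of Section 2, we obtain an estimator $\hat\theta$ for which
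$$\sqrt{nh^{d+2\gamma-2}}\,(\hat\theta-\theta)$$
is asymptotically normal. The estimator is not given $k$, the degrees or the functions $g_j$. For $d\ge2$, each $g_j$ is an infinite-dimensional nuisance parameter and may be discontinuous.

All densities and bandwidths admitted by Ziegler are covered. At a univariate kink, symmetry is no longer needed and the norming improves from $\sqrt{nh^3}$ to $\sqrt{nh}$. With three derivatives on either side, the error has order $n^{-3/7}$ instead of $n^{-2/7}$.

The construction rests on Euler's identity $x\cdot\nabla g=\lambda g$ for functions homogeneous of degree $\lambda$. Locating a source through this identity is known in geophysics as Euler deconvolution (Thompson, 1982; Reid et al., 1990). Zhao and Ni (2026) use a related weak identity to find the vertex of a cone from a score field. We combine the identity with Prony's classical device of an annihilating polynomial. We then square the estimated polynomial, which makes its estimation error negligible, in the spirit of Neyman orthogonality.

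Section 2 lists the assumptions. Section 3 defines the estimator and proves its asymptotic normality. Section 4 treats optimality and unknown $s$.

## 2 Assumptions

We call $g:\mathbb R^d\to\mathbb R$ *homogeneous of degree* $\lambda>0$ if it is measurable, bounded on the unit sphere, and satisfies $g(tx)=t^\lambda g(x)$ for $t\ge0$. Put $p=f(\theta)>0$.

**Assumption $\mathcal F$.** There are $k\ge1$, numbers $0<\gamma=\gamma_1<\dots<\gamma_k<s$, homogeneous functions $g_j$ of degree $\gamma_j$, none of them zero a.e., and $L,\rho>0$ such that
$$f(\theta+x)=p+\sum_{j=1}^k g_j(x)+r(x),\qquad |r(x)|\le L|x|^s\quad(|x|\le\rho).\tag{1}$$
For some $\kappa\in\{\gamma_1,\dots,\gamma_k\}$, some $\omega>0$ and some non-empty open cone $\Gamma$ with apex $0$,
$$\begin{aligned}f(\theta+x)&\le p-\omega\min(|x|,\rho)^\kappa&&(x\in\mathbb R^d),\\ f(\theta+x)&\ge p-L|x|^\kappa&&(x\in\Gamma,\ |x|\le\rho).\end{aligned}\tag{2}$$
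Finally, with derivatives understood as distributions,
$$\partial_vg_1\ne0\quad\text{for every }v\ne0.\tag{3}$$

A *class* $\mathcal C$ consists of all densities satisfying $\mathcal F$ with given $p,g_1,\dots,g_k,s,L,\rho,\kappa,\omega,\Gamma$. The mode and the remainder vary within it.

**Remarks** (a) Conditions (1) and (2) imply $g_1\le0$. Condition (3) excludes a leading term that is constant along some direction.

(b) Suppose that (1) holds and that the mode is well separated, that is, $\sup_{|x-\theta|>\eta}f(x)<p$ for all $\eta>0$. If $\sup_{|x|=1}g_1(x)<0$, then (2) and (3) hold with $\kappa=\gamma$ and suitable constants. Examples are smooth peaks with non-singular Hessian, densities proportional to $\exp(-N(x-\theta)^\gamma)$ for any norm $N$, and finite mixtures of the latter with a common centre.

(c) For $d=1$, it suffices that the mode is well separated and that each flank has an expansion in real powers up to $O(|x|^s)$, with a non-zero term of degree below $s$. The flanks may have different leading exponents. Then $\gamma$ is the smaller and $\kappa$ the larger one.

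Since the angular profiles are arbitrary, we use a family of kernels and regard it as one vector-valued kernel. Let $W$ be the real Hilbert space $L^2(\{y\in\mathbb R^d:|y|\le1\})$, with norm $\|\cdot\|$.

**Assumption $\mathcal K$.** $K$ is a $C^\infty$ probability density, positive on the open unit ball and zero elsewhere, and $\Phi:\mathbb R^d\to W$ is given by
$$\Phi(u)(y)=K(u)\Big(e^{y\cdot u}-\int K(w)e^{y\cdot w}dw\Big).$$

Thus $\Phi$ is smooth, vanishes outside the unit ball and has integral zero.

Besides the bandwidth $h=h_n$, we need an auxiliary sequence $\ell=\ell_n$.

**Assumption $\mathcal H$.**
$$nh^{d+2s}\to c^2\in[0,\infty),\qquad \ell\to\infty,\qquad \frac{n(h/\ell^2)^{d+2\gamma_k}}{\log n}\to\infty,$$
where $c\ge0$.

**Remarks** (a) One may always take $\ell=\log n$ together with $h=n^{-1/(2s+d)}$ (then $c=1$) or $h=n^{-1/(2s+d)}/\log n$ (then $c=0$). In general, a suitable $\ell$ exists as soon as $nh^{d+2\gamma_k}/\log n\to\infty$.

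(b) Write $\varepsilon_a=(na^d)^{-1/2}$ and $\varepsilon=\varepsilon_h$. Then $\mathcal H$ implies
$$h^s=O(\varepsilon),\qquad \ell\varepsilon=o(h^{\gamma_k}).\tag{4}$$

## 3 The estimator and its asymptotic normality

For smooth compactly supported $\varphi$, put
$$D\varphi(u)=-d\,\varphi(u)-u\cdot\nabla\varphi(u).$$
If $g$ is homogeneous of degree $\lambda$, then $\int g(u)t^{-d}\varphi(u/t)\,du=t^\lambda\int g\varphi$. Differentiating at $t=1$ gives the weak Euler identity $\int gD\varphi=\lambda\int g\varphi$. Moreover, $\int D\varphi=0$ and $\partial_vD=(D-1)\partial_v$.

For a real polynomial $R$, let $\Phi_R=R(D)\Phi$. Define $G_j\in W$ and a linear map $A:\mathbb R^d\to W$ by
$$G_j=\int g_j\Phi,\qquad Av=-\int g_1\partial_v\Phi.$$
The preceding identities yield
$$\int\Phi_R=0,\qquad \int g_j\Phi_R=R(\gamma_j)G_j,\qquad-\int g_1\nabla\Phi_R=R(\gamma-1)A.\tag{5}$$
Hence a polynomial vanishing at all $\gamma_j$ removes the bias caused by the shape of the peak. Sensitivity to location is governed by its value at $\gamma-1$, which is not among the degrees. The ideal polynomial is
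$$Q(z)=\prod_{j=1}^k\frac{\gamma_j-z}{\gamma_j-\gamma+1},\qquad\text{so that } Q(\gamma_j)=0,\quad Q(\gamma-1)=1.$$

For a kernel $\Psi$ and a bandwidth $a$, write
$$\widehat\Psi_a(t)=\frac1{na^d}\sum_{i=1}^n\Psi\Big(\frac{X_i-t}a\Big).$$
Let $M_a(t,R)$ be this statistic for $\Psi=\Phi_R$. It is linear in $R$. The estimator is defined in three steps, with all extremal points selected measurably.

*Step 1: localization.* Partition $\mathbb R^d$ into a grid of cubes of side $h/\ell^2$. Let $\tilde\theta$ be the centre of a cube containing the most observations, and let $B$ be the closed ball of radius $h/\ell$ about $\tilde\theta$. Put
$$\tilde\gamma=\log_2\frac{\widehat K_{4h}(\tilde\theta)-\widehat K_{2h}(\tilde\theta)}{\widehat K_{2h}(\tilde\theta)-\widehat K_h(\tilde\theta)},$$
with $\tilde\gamma=1$ if this is undefined.

*Step 2: estimation of $Q$.* For $m\ge1$, let
$$\mathcal P_m=\Big\{\prod_{j=1}^m\big(1-w_j(z+1-\tilde\gamma)\big):w\in[0,2]^m\Big\},\qquad S_{m,a}(t,P)=\sum_{i=0}^{m+1}\|M_a(t,z^iP)\|.$$
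Let $(t_m,P_m)$ minimize $S_{m,h}$ over $B\times\mathcal P_m$, with minimum $S_m^*$. Let $\hat k$ be the first $m\le n$ with $S^*_m\le\ell\varepsilon$, or $1$ if there is none. Put $\hat P=P_{\hat k}$.

*Step 3: estimation of the mode.* Let
$$\hat\theta\in\arg\min_{t\in B}\|M_h(t,\hat P^2)\|.$$

We begin the analysis by showing that the one kernel $\Phi$ serves for all peaks.

**Lemma 1** Under $\mathcal F$ and $\mathcal K$, all $G_j$ are non-zero and $A$ is injective.

**Proof** Let $T$ be a distribution with $\langle T,\Phi\rangle=0$, and put $T_0=\langle T,K\rangle$. The compactly supported distribution $K(T-T_0)$ annihilates $e^{y\cdot u}$ for $|y|\le1$. Its Laplace transform is entire and therefore vanishes identically. So $T=T_0$ on the open unit ball.

If $G_j=0$, this shows that $g_j$ is a.e. constant on the ball. Having positive degree, it is zero a.e., which is excluded.

If $Av=0$, take $T=\partial_vg_1$. By homogeneity, $T$ is constant on every ball about $0$, so $T=T_0$ on $\mathbb R^d$. For each real $t$ we then have $g_1(x+tv)=g_1(x)+tT_0$ for a.e. $x$. Since $g_1\le0$, this forces $T_0=0$, and (3) gives $v=0$. $\square$

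Put $\beta=\gamma_2-\gamma$ if $k\ge2$, and $\beta=s-\gamma$ otherwise. Let $|\Psi|_*$ be the largest supremum norm of the derivatives of $\Psi$ of orders $0,\dots,d+1$.

**Lemma 2** Assume $\mathcal F$. Let $\Psi$ be smooth, real- or $W$-valued, and zero outside the unit ball. For $a\le\min(1,\rho/2)$ and $0<\eta\le1$,
$$\mathbb E\Big\|\widehat\Psi_a(\theta)-p\int\Psi-\sum_ja^{\gamma_j}\int g_j\Psi\Big\|^2\le C|\Psi|_*^2(a^s+\varepsilon_a)^2,\tag{6}$$
$$\mathbb E\sup_{|t-\theta|\le\eta a}\Big\|a^{1-\gamma}\nabla\widehat\Psi_a(t)+\int g_1\nabla\Psi\Big\|^2\le C|\Psi|_*^2(\eta+a^\beta+a^{-\gamma}\varepsilon_a)^2.\tag{7}$$
The constant $C$ depends only on the class $\mathcal C$.

**Proof** For $|\tau|\le1$,
$$\mathbb E\widehat\Psi_a(\theta+a\tau)=\int\Psi(u-\tau)f(\theta+au)\,du.$$
Let $Z(\tau)$ be $\widehat\Psi_a(\theta+a\tau)$ minus this mean. Independence and $f\le p$ give $\mathbb E\|\partial^\nu Z(\tau)\|^2\le C|\Psi|_*^2\varepsilon_a^2$ for $|\nu|\le d+1$. Together with (1), the case $\nu=0$, $\tau=0$ proves (6).

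Apply the Sobolev inequality on the unit ball to each coordinate of $Z$ in an orthonormal basis, and sum. This gives
$$\mathbb E\sup_{|\tau|\le1}\|\nabla Z(\tau)\|^2\le C\sum_{|\nu|\le d+1}\int_{|\tau|\le1}\mathbb E\|\partial^\nu Z(\tau)\|^2d\tau\le C|\Psi|_*^2\varepsilon_a^2.$$
The $\tau$-gradient of the mean is $-\int\nabla\Psi(u-\tau)f(\theta+au)\,du$. For $|u|\le2$, we have $f(\theta+au)=p+a^\gamma g_1(u)+O(a^{\gamma+\beta})$. The constant $p$ contributes zero. Replacing $\nabla\Psi(u-\tau)$ by $\nabla\Psi(u)$ in the $g_1$ term costs at most $C|\Psi|_*\eta a^\gamma$. Since $\nabla_\tau=a\nabla_t$, (7) follows. $\square$

The first part of the next lemma follows the histogram argument of Arias-Castro, Qiao and Zheng (2022).

**Lemma 3** Assume $\mathcal F$, $\mathcal K$, $h\to0$, $\ell\to\infty$ and $n(h/\ell^2)^{d+2\kappa}/\log n\to\infty$. Then
$$\tilde\theta-\theta=O_P(h/\ell^2),\qquad\tilde\gamma-\gamma=O_P(\ell^{-2}+h^\beta+h^{-\gamma}\varepsilon)=o_P(1).$$

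**Proof** Put $\delta=h/\ell^2$ and let $n$ be large. Some grid cube lies in $\theta+\Gamma$ within distance $C_1\delta$ of $\theta$. By (2), its probability is at least $\delta^d(p-C_2\delta^\kappa)$. For sufficiently large $C_3$, each cube whose centre is farther than $C_3\delta$ from $\theta$ has probability $q\le\delta^d(p-(C_2+3)\delta^\kappa)$.

Let $x=n\delta^d(p-(C_2+1)\delta^\kappa)$. By Bernstein's inequality, the first cube contains more than $x$ observations, except with probability at most $\exp(-n\delta^{d+2\kappa}/C)$. For a distant cube, size biasing and the same inequality give
$$\mathbb P(\mathrm{Bin}(n,q)\ge x)\le nq\,\mathbb P(\mathrm{Bin}(n-1,q)\ge x-1)\le nq\exp(-n\delta^{d+2\kappa}/C).$$
The numbers $q$ sum to at most one. Hence
$$\mathbb P(|\tilde\theta-\theta|>C_3\delta)\le(n+1)\exp(-n\delta^{d+2\kappa}/C)\to0.$$

For $a\in\{h,2h,4h\}$, Lemma 2 with $\Psi=K$ and $\eta=1$ now yields
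$$\widehat K_a(\tilde\theta)=p+a^\gamma\Big(\int g_1K+O_P(\ell^{-2}+h^\beta+h^{-\gamma}\varepsilon)\Big).$$
The error term tends to zero because $\gamma\le\kappa$. Since $\int g_1K<0$, the second assertion follows. $\square$

We may therefore work on the event that $\theta\in B$ and $|\tilde\gamma-\gamma|\le\frac12$. For fixed $m$, the coefficients of the polynomials in $\mathcal P_m$ are then bounded, and
$$\sup_{P\in\mathcal P_m}|P(\gamma-1)-1|=o_P(1).\tag{8}$$
For $m\ge k$, the set $\mathcal P_m$ contains a polynomial $\tilde Q$ vanishing at all $\gamma_j$. It is obtained by taking $w_j=1/(\gamma_j+1-\tilde\gamma)$ for $j\le k$ and $w_j=0$ for $j>k$.

Define $T_a(R)$, which is linear in $R$, by
$$M_a(\theta,R)=\sum_{j=1}^ka^{\gamma_j}R(\gamma_j)G_j+T_a(R).\tag{9}$$
Apply Lemma 2 to finitely many kernels $D^i\Phi$, with $\eta=2/\ell$, and use (4) and (5). Under $\mathcal F,\mathcal K,\mathcal H$ we obtain
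$$T_h(R)=O_P(\varepsilon),\qquad\sup_{t\in B}\big\|h^{1-\gamma}\nabla M_h(t,R)-R(\gamma-1)A\big\|=o_P(1).\tag{10}$$
Both bounds are uniform over polynomials of bounded degree with bounded coefficients. In particular, they apply to data-dependent polynomials.

**Proposition** Under $\mathcal F$, $\mathcal K$ and $\mathcal H$, we have $\mathbb P(\hat k=k)\to1$ and
$$h^{\gamma_j}\hat P(\gamma_j)=O_P(\varepsilon)\qquad(j=1,\dots,k).\tag{11}$$
Moreover, the coefficients of $\hat P$ converge in probability to those of $Q$.

**Proof** Fix $m\le k$, and put $q=\min(m+1,k)$ and $e_m=\varepsilon+\sum_{j>q}h^{\gamma_j}$. Let $U$ be a fixed polynomial of degree at most $m+1$. By linearity, $\|M_h(t_m,UP_m)\|\le CS_m^*$. Integrating the gradient from $\theta$ to $t_m$ and using (8)–(10), we also have
$$\begin{aligned}M_h(t_m,UP_m)={}&\sum_{j\le q}h^{\gamma_j}U(\gamma_j)P_m(\gamma_j)G_j\\&+h^{\gamma-1}\big(U(\gamma-1)A+o_P(1)\big)(t_m-\theta)+O_P(e_m).\end{aligned}$$
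Let $U$ run through the Lagrange basis for the distinct nodes $\gamma-1,\gamma_1,\dots,\gamma_q$. The first basis polynomial bounds $t_m-\theta$, since $A$ is injective. The others then bound the values $P_m(\gamma_j)$, since $G_j\neq0$. The result is
$$h^{\gamma-1}|t_m-\theta|+\sum_{j\le q}h^{\gamma_j}|P_m(\gamma_j)|\le O_P(1)\,(S_m^*+e_m).\tag{12}$$

Suppose that $m<k$, so that $q=m+1$. On the event $S_m^*\le\ell\varepsilon$, the right side of (12) is $o_P(h^{\gamma_q})$ by (4). On this event, $P_m$ is thus $o_P(1)$ at $m+1$ fixed points. As its degree is at most $m$, it is also $o_P(1)$ at $\gamma-1$. By (8), the probability of the event must tend to zero.

For $m=k$, (9) and (10) give $S_k^*\le S_{k,h}(\theta,\tilde Q)=O_P(\varepsilon)$. Hence $\mathbb P(\hat k=k)\to1$, and (12) yields (11). By (4), (8) and (11), the values of $\hat P$ at the $k+1$ nodes converge to those of $Q$. This proves the last claim. $\square$

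For an injective linear map $J:\mathbb R^d\to W$, write $J^+=(J^*J)^{-1}J^*$, and put $J^+=0$ otherwise. We estimate the covariance of $\hat\theta$ by
$$\hat V=\frac1{(nh^d)^2}\sum_{i=1}^n\xi_i\xi_i^\top,\qquad\xi_i=\hat J^+\Phi_{\hat P^2}\Big(\frac{X_i-\hat\theta}h\Big),\qquad\hat J=\nabla M_h(\hat\theta,\hat P^2).$$

**Theorem 1** Assume $\mathcal F$, $\mathcal K$ and $\mathcal H$. Put
$$\psi=A^+\Phi_{Q^2},\qquad\Sigma=p\int\psi\psi^\top,\qquad\mu_n=-\sqrt{nh^d}\int\psi(u)r(hu)\,du.$$
Then $\Sigma$ is positive definite, $|\mu_n|\le C\sqrt{nh^{d+2s}}$, and
$$\sqrt{nh^{d+2\gamma-2}}\,(\hat\theta-\theta)-\mu_n\xrightarrow{\mathcal L}N(0,\Sigma),\qquad nh^{d+2\gamma-2}\,\hat V\xrightarrow{P}\Sigma.$$
In particular, if $c=0$, then
$$(\hat\theta-\theta)^\top\hat V^{-1}(\hat\theta-\theta)\xrightarrow{\mathcal L}\chi^2_d.$$
These statements remain true when $f$ varies with $n$ within a class $\mathcal C$. If $f$ is fixed and $r(x)=g_*(x)+o(|x|^s)$ with $g_*$ homogeneous of degree $s$, then $\mu_n\to-c\int g_*\psi$.

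**Proof** By (11) and (4),
$$h^{\gamma_j}\hat P(\gamma_j)^2=O_P(\varepsilon^2h^{-\gamma_j})=o_P(\varepsilon).$$
This is the reason for squaring. Since $\hat P^2\to Q^2$ coefficientwise, (10) also gives $T_h(\hat P^2)=T_h(Q^2)+o_P(\varepsilon)$. By (9),
$$M_h(\theta,\hat P^2)=M_h(\theta,Q^2)+o_P(\varepsilon)=O_P(\varepsilon).\tag{13}$$
By minimality, $M_h(\hat\theta,\hat P^2)=O_P(\varepsilon)$ as well. From (8) and (10),
$$M_h(\hat\theta,\hat P^2)=M_h(\theta,\hat P^2)+h^{\gamma-1}(A+o_P(1))(\hat\theta-\theta).\tag{14}$$
Hence $\hat\theta-\theta=O_P(h^{1-\gamma}\varepsilon)$, which is $o_P(h/\ell)$ by (4).

In view of Lemma 3, $\hat\theta$ is interior to $B$ with probability tending to one. In that case $\hat J^*M_h(\hat\theta,\hat P^2)=0$. Since $h^{1-\gamma}\hat J\to A$ in probability, we get $A^*M_h(\hat\theta,\hat P^2)=o_P(\varepsilon)$. Applying $A^+$ to (14) and using (13) gives
$$\sqrt{nh^{d+2\gamma-2}}\,(\hat\theta-\theta)=-\frac1{\sqrt{nh^d}}\sum_{i=1}^n\psi\Big(\frac{X_i-\theta}h\Big)+o_P(1).\tag{15}$$

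By (1) and (5), the leading term on the right has mean $\mu_n$, and its covariance tends to $\Sigma$. Its summands are independent and bounded by $C\varepsilon\to0$, so Lindeberg's theorem applies. By (5), $-\int g_1\nabla\psi$ is the identity matrix. Thus no non-trivial linear combination of the components of $\psi$ vanishes, and $\Sigma$ is positive definite. The assertions on $\mu_n$ follow from its definition.

Next, uniformly in $i$,
$$h^{\gamma-1}\xi_i=\psi\Big(\frac{X_i-\theta}h\Big)+o_P(1)\,1\{|X_i-\theta|\le2h\}.$$
There are $O_P(nh^d)$ observations within $2h$ of $\theta$. Therefore
$$nh^{d+2\gamma-2}\hat V=\frac1{nh^d}\sum_{i=1}^n(\psi\psi^\top)\Big(\frac{X_i-\theta}h\Big)+o_P(1),$$
which tends to $\Sigma$ by Chebyshev's inequality.

All bounds used here and in the preceding proofs depend on $f$ only through its class. They therefore hold along every sequence in $\mathcal C$. $\square$

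We now specialize to kinks on the line.

**Corollary** Let $d=1$, assume $\mathcal K$, let the mode be well separated, and let $1<\alpha\le2$. Suppose that, as $x\downarrow0$,
$$f(\theta\pm x)=p-a_\pm x+b_\pm x^2+e_\pm x^{1+\alpha}+o(x^{1+\alpha}),\qquad a_+,a_->0.$$
Let $nh^5/\log n\to\infty$ and $nh^{3+2\alpha}\to c^2$, and let $\ell\to\infty$ sufficiently slowly. Then $\sqrt{nh}\,(\hat\theta-\theta)$ has a non-degenerate normal limit.

If the peak is known to be of this type, Step 2 can be omitted. Take $K$ even, put $K_0=\frac12(u^2K)''$, and let $\bar\theta$ minimize $|\sum_iK_0'((X_i-t)/h)|$ over $t\in B$. Then $\sqrt{nh}\,(\bar\theta-\theta)\xrightarrow{\mathcal L}N(\mu,\sigma^2)$, where
$$\mu=-\frac{c\,(e_+-e_-)\int_0^1u^{1+\alpha}K_0'(u)\,du}{(a_++a_-)K(0)},\qquad\sigma^2=\frac{p\int(K_0')^2}{(a_++a_-)^2K(0)^2}.$$

**Proof** Assumptions $\mathcal F$ and $\mathcal H$ hold with $\gamma=\kappa=1$, $\gamma_k\le2$ and $s=1+\alpha$. Theorem 1 gives the first claim.

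For the second, replace $\Phi$ by the scalar kernel $K'$. Then $A=(a_++a_-)K(0)\neq0$. Replace both $\hat P^2$ and $Q^2$ by $R(z)=(z-1)(z-2)/2$, which vanishes at the degrees and satisfies $R(\gamma-1)=1$. Relations (5), (9) and (10) are unchanged, and (13) now holds without the Proposition. So (15) holds with $\psi=R(D)K'/A$. Finally, $R(D)K'=\frac12(D(D-1)K)'=K_0'$, which is odd. $\square$

**Remarks** (a) Ziegler's (2003) density assumptions give the above expansion with $a_+=a_-$ and $b_+=b_-\ne0$, and his bandwidth conditions are those of the Corollary. His remaining case $a_+=a_-=0$ falls under Theorem 1 with $\gamma=2$ and norming $\sqrt{nh^3}$. The same estimator $\hat\theta$ serves in both cases. The simpler $\bar\theta$ is a density analogue of the zero-crossing estimators cited in Section 1.

(b) For $c=0$, Theorem 1 provides confidence ellipsoids, and tests for a prescribed location of the peak, without knowledge of $\gamma$. Uniformity is asserted over the mode and the remainder, not over the $g_j$. We do not claim that $\Sigma$ is the smallest possible covariance.

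(c) A change of estimator or of assumptions is necessary even for symmetric kinks. Let $f(x)=e^{-|x|}/2$ and $h=n^{-1/7}$, which meet Ziegler's assumptions with $\alpha=2$. Let $f_n$ be the density estimate with any kernel $K$ admitted there. Such a kernel is even, $C^2$ and supported in $[-1,1]$, with $K(0)=0$ and $K''$ of bounded variation. His theorem would imply that a maximizer $\theta_n$ of $f_n$ is $O_P(h^2)$.

Since $f''=f-\delta_0$ as distributions,
$$\mathbb Ef_n''(t)=\mathbb Ef_n(t)-h^{-1}K(t/h).$$
Because $K(u)=O(u^2)$, this tends to $\frac12$ uniformly for $|t|\le Ch^2$. The increments of the centred empirical distribution function on $[-2h,2h]$ are uniformly $O_P(\sqrt{h/n})$. Integration by parts therefore gives
$$\sup_{|t|\le h}|f_n''(t)-\mathbb Ef_n''(t)|=O_P\big((nh^5)^{-1/2}\big)=o_P(1).$$
It would follow that $f_n''(\theta_n)\to\frac12$ in probability, which is impossible at a maximum. Nothing in the present paper relies on that theorem.

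## 4 Optimality of the rate and choice of the bandwidth

Put
$$v_n=n^{-(s+1-\gamma)/(2s+d)}.$$
With $h=n^{-1/(2s+d)}$, Theorem 1 gives $\hat\theta-\theta=O_P(v_n)$ uniformly over every class $\mathcal C$. Since
$$\frac{s+1-\gamma}{2s+d}-\frac1{2\gamma+d}=\frac{(s-\gamma)(2\gamma+d-2)}{(2s+d)(2\gamma+d)},$$
the expansion (1) yields a polynomial gain over $n^{-1/(2\gamma+d)}$ exactly when $2\gamma+d>2$. This covers all cases except $d=1$, $\gamma\le\frac12$. A two-point argument shows that the rate cannot then be improved in general, even if all $g_j$ are known.

**Theorem 2** Let $f_0$ satisfy $\mathcal F$ with $2\gamma+d>2$. Suppose that $f_0$ is locally Lipschitz on $0<|x-\theta|<2\rho$, with $|\nabla f_0(x)|\le C|x-\theta|^{\gamma-1}$ a.e. there. Let $\mathcal C'$ be its class with $L,\omega$ replaced by $2L,\omega/2$. Then, for some $\eta>0$,
$$\liminf_{n\to\infty}\ \inf_{\theta_n^*}\ \sup_{f\in\mathcal C'}\mathbb P_f\big(|\theta_n^*-\theta(f)|\ge\eta v_n/2\big)\ge\tfrac14,$$
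where the infimum is over all estimators.

**Proof** Assume that $f_0$ has mode $0$. Put $h=n^{-1/(2s+d)}$ and choose $v$ with $|v|=\eta h^{s+1-\gamma}=\eta v_n$, where $\eta\le1$. Note that $|v|=o(h)$. The translate $f_2=f_0(\cdot-v)$ belongs to $\mathcal C'$ and has mode $v$.

Let $\Delta=f_2-f_0$. Then $|\Delta(x)|\le C|v|^\gamma$ for $|x|\le2|v|$, and $|\Delta(x)|\le C|v||x|^{\gamma-1}$ for $2|v|\le|x|\le\rho$. As $2\gamma+d>2$, it follows that
$$\int_{|x|\le2h}\Delta^2\le C|v|^2h^{2\gamma+d-2}=\frac{C\eta^2}n,\qquad|\Delta(x)|\le C\eta|x|^s\quad(h\le|x|\le\rho).\tag{16}$$
Here and below, $C$ does not depend on $\eta$.

Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ for $|u|\le1$ and to $0$ for $|u|\ge2$. Let $\zeta$ be a smooth probability density supported in $1\le|u|\le2$. Define
$$f_1(x)=f_0(x)+\big(1-\chi(x/h)\big)\Delta(x)+\lambda\zeta(x/h),\qquad\lambda=h^{-d}\int\chi(x/h)\Delta(x)\,dx.$$
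By (16) and the Cauchy–Schwarz inequality, $|\lambda|\le C\eta h^s$. The function $f_1$ integrates to one. It equals $f_0$ for $|x|\le h$ and $f_2$ for $|x|\ge2h$, and it is non-negative for large $n$.

For $|x|\le\rho$, we have $|f_1(x)-f_0(x)|\le C\eta|x|^s$. For $|x|>\rho$, we have $f_1(x)\le p-\omega(\rho-|v|)^\kappa$. Since $s>\kappa$, it follows that $f_1\in\mathcal C'$, with mode $0$, when $\eta$ is small and $n$ is large.

Finally, $f_1-f_2=-\chi(\cdot/h)\Delta+\lambda\zeta(\cdot/h)$, and $f_2\ge p/2$ on the support of this difference. Hence
$$n\int\frac{(f_1-f_2)^2}{f_2}\le C\eta^2.$$
This bounds the Kullback–Leibler divergence between the two sample distributions. For small $\eta$, Pinsker's inequality shows that their total variation distance is at most $\frac12$. The events $|\theta_n^*|<|v|/2$ and $|\theta_n^*-v|<|v|/2$ are disjoint, so one of the two error probabilities is at least $\frac14$. $\square$

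Now suppose that $s$ is unknown, but that a number $s_0$ with $\kappa<s_0\le s$ is given. We use the principle of Lepskii (1990), in the form of intersecting acceptance regions.

Carry out Step 1 with $\ell=\log n$ and bandwidth $h_0=n^{-1/(2s_0+d)}$. Choose $m=m_n\to\infty$ so slowly that
$$m=o(\log\ell),\qquad\sum_{i\le2m+1}|D^i\Phi|_*\le\ell^{o(1)}.\tag{17}$$
This choice does not depend on $f$. For $a$ in the grid $\{2^jh_0\le1:j\ge0\}$, put
$$I_a=\Big\{t\in B:\min_{P\in\mathcal P_m}S_{m,a}(t,P)\le\ell\varepsilon_a\Big\}.$$
Let $\check\theta$ be a point of the last non-empty set in the decreasing family $\bigcap_{a'\le a}I_{a'}$. If all these sets are empty, put $\check\theta=\tilde\theta$.

**Theorem 3** Under $\mathcal F$ and $\mathcal K$, with $\kappa<s_0\le s$,
$$\check\theta-\theta=O_P(v_n\log n).$$
In particular, if $\mathcal F$ holds for arbitrarily large $s$ with a fixed $\kappa<s_0$, then the single estimator $\check\theta$ has error $O_P(n^{-1/2+\eta})$ for every $\eta>0$.

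**Proof** By Lemma 3, $\mathbb P(\theta\in B)\to1$ and $\tilde\gamma-\gamma=O_P(\ell^{-2})$. Since $m\ell^{-2}\to0$, (8) remains valid for $m=m_n$. With probability tending to one, the coefficients of all $P\in\mathcal P_m$ are bounded by $C^m=\ell^{o(1)}$.

Let $h$ be the largest grid point not exceeding $n^{-1/(2s+d)}$. For $a\le h$, we have $a^s\le\varepsilon_a$. By (6) and (17), the variable $\sum_{i\le2m+1}\|T_a(z^i)\|$ then has $L^2$ norm at most $\ell^{o(1)}\varepsilon_a$. There are $O(\ell)$ grid points. By Chebyshev's inequality, with probability tending to one,
$$\sum_{i\le2m+1}\|T_a(z^i)\|\le\ell^{2/3}\varepsilon_a\quad\text{for all grid points }a\le h.\tag{18}$$
For large $n$, (9) and (18) imply $S_{m,a}(\theta,\tilde Q)\le\ell\varepsilon_a$ for all these $a$. Thus $\theta\in\bigcap_{a\le h}I_a$, and consequently $\check\theta\in I_h$.

Choose $P\in\mathcal P_m$ with $S_{m,h}(\check\theta,P)\le\ell\varepsilon_h$. Since $Q$ has degree $k\le m+1$ and vanishes at all $\gamma_j$, linearity and (18) give
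$$\|M_h(\check\theta,QP)\|\le C\ell\varepsilon_h,\qquad\|M_h(\theta,QP)\|=\|T_h(QP)\|\le\ell\varepsilon_h.$$
Apply (7) with $\eta=2/\ell$ to the kernels $D^i\Phi$, $i\le2m+1$. The terms $h^\beta$ and $h^{-\gamma}\varepsilon_h$ are bounded by negative powers of $n$. By (5) and (17), therefore,
$$\sup_{t\in B}\big\|h^{1-\gamma}\nabla M_h(t,QP)-P(\gamma-1)A\big\|=O_P(\ell^{-1+o(1)}).$$
Integrate the gradient from $\theta$ to $\check\theta$, and use (8) and the injectivity of $A$. This gives $|\check\theta-\theta|=O_P(\ell h^{1-\gamma}\varepsilon_h)=O_P(v_n\log n)$. The last assertion follows because $(s+1-\gamma)/(2s+d)\to\frac12$ as $s\to\infty$. $\square$

Theorem 3 concerns the rate only. We claim neither a limit law for $\check\theta$ nor that the factor $\log n$ is necessary.
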